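# Zero Counts and Parameter Locking for Total Variation Models with I-Divergence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study total variation (TV) denoising of Poisson data $b$ with $n$ pixels under the I-divergence constraint $D(b,x)\le\tau$. For $b>0$, Teuber, Steidl and Chan showed that the solution is unique and that $\tau$ corresponds one-to-one to a regularization parameter $\hat\lambda$. They asked what remains true when zero counts are admitted. We show that $\hat\lambda$ is still unique, but that the other two properties fail for typical large images. For every positive, almost everywhere continuous intensity that is bounded away from zero and infinity, and for $\tau=\kappa n$, the parameter converges as $n\to\infty$ to a continuous function of $\kappa$. For anisotropic TV this function is a devil's staircase: it has a plateau at height $\lambda>0$ if and only if $\lambda$ is a rational number in $(0,2]$ or $\lambda=2+2/m$ with $m\in\mathbb N$. Inside a plateau, with probability tending to one, $\hat\lambda$ equals this number exactly and the solution set has dimension of order $n$. For isotropic TV there are infinitely many plateaus, the highest at $2+\sqrt2$. For the standard choice $\tau=n/2$, each of the anisotropic values, and the isotropic value $2+\sqrt2$, is selected with probability tending to one on a whole interval of exposure times.

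## 1 Introduction

Variational restoration methods balance a regularization term against a data term that reflects the noise. For an image $b$ of photon counts with $n$ pixels, a standard model combines the total variation $J$ of Rudin, Osher and Fatemi [14] with the I-divergence $D$:
$$(P_{2,\lambda})\qquad \operatorname*{argmin}_{x\ge0}\{J(x)+\lambda D(b,x)\},\qquad\lambda>0 .$$
The noise statistics say more about the size of $D$ than about $\lambda$, which leads to the constrained model
$$(P_{1,\tau})\qquad \operatorname*{argmin}_{x\ge0}\{J(x)\ \text{ subject to }\ D(b,x)\le\tau\}.$$
The value $\tau=n/2$ was proposed in [4, 16], and corrections for low counts in [5, 7]. Numerical methods for both formulations are compared in [17].

Teuber, Steidl and Chan [15] analyzed the two problems for general seminorms and forward operators, assuming $b>0$. In the denoising case their Theorem 3.2 shows that the solutions are unique. Their Theorem 3.4 assigns a unique parameter $\hat\lambda(\tau)$ to each nontrivial $\tau$, and together the theorems imply that $\hat\lambda$ is injective. The first open problem in [15] asks when this analysis extends to $b\ge0$. The question matters because, at any fixed exposure, a positive fraction of the pixels of a large image receive no photon.

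In this paper we determine how far the extension can go for TV denoising. The parameter $\hat\lambda(\tau)$ remains unique. However, it *locks*: it stays constant while $\tau$ runs through intervals of length proportional to $n$. For Poisson data whose intensity is almost everywhere continuous and bounded away from zero and infinity, we prove the following as $n\to\infty$.

- For anisotropic TV, the limit of $\kappa\mapsto\hat\lambda(\kappa n)$ has its positive plateaus exactly at the heights
$$\mathcal R_1:=\big(\mathbb Q\cap(0,2]\big)\cup\{2+2/m:\ m=1,2,\dots\}.\tag{1}$$
Inside a plateau, with probability tending to one, the parameter equals the height exactly, and the solution set of $(P_{1,\tau})$ has dimension and $\ell_1$-diameter of order $n$ (Theorems 3.4 and 4.3).
- For the isotropic TV used in the experiments of [15], there are infinitely many plateaus, and the highest is at $2+\sqrt2$ (Theorem 4.2).
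- The choice $\tau=n/2$ does not avoid the effect. For every such intensity, each value in $\mathcal R_1$ is selected on an interval of exposure times. The same holds for $2+\sqrt2$ in the isotropic case (Theorem 5.2).

Several ingredients have precedents. At a zero count the data term is linear, as in the $L^1$-TV model. For that model, jumps of the data term were studied by Chan and Esedoḡlu [9] and related to Cheeger sets in [11]. The level sets of anisotropic TV minimizers solve binary problems [8, 10], which for random data are random field Ising models at zero temperature. A devil's staircase for the one-dimensional Ising model appears in [6]. In two dimensions, with two-valued fields, degenerate clusters at rational field strengths were studied numerically in [3, 13], where the numbers $2+2/m$ already occur. To exclude further plateaus we start from the argument of Aizenman and Wehr [2], in the form given for Gaussian fields in [1, Corollary 3.3]. Poisson fields have atoms and the ground state need not be unique, so we also have to prove that all degeneracy comes from finite clusters. To our knowledge, neither the locking of the discrepancy principle nor the classification (1) has been established before.

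The paper is organized as follows. Section 2 fixes the notation and proves what survives for $b\ge0$. Section 3 constructs the patterns of counts that cause nonuniqueness. Section 4 identifies the limit of the parameter and its plateaus, and Section 5 treats $\tau=n/2$. Conclusions are drawn in Section 6. The Appendix contains the lemma on ground states.

## 2 Notation and Basic Relations

### 2.1 Notation

Let $\Omega:=\{1,\dots,N\}^2$ and $n:=N^2$. Pixels at distance one are joined by an edge. We set $(\nabla x)_i:=(x_{i+e_1}-x_i,\ x_{i+e_2}-x_i)$, where a component is zero if its edge leaves the domain, and
$$J(x):=\sum_i|(\nabla x)_i|_q,\qquad q\in\{1,2\}.$$
This is the anisotropic TV for $q=1$ and the isotropic TV for $q=2$. We use the same notation on smaller squares and on $\mathbb Z^2$. Applying a 1-Lipschitz function to the values of $x$ does not increase $J$. The unit vector $\delta_i$ at pixel $i$ satisfies
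$$J(\delta_i)\le\lambda_*:=2+2^{1/q}.$$
By $\operatorname{Per}(A)$ we denote the number of edges with exactly one endpoint in $A$.

For $b\in\mathbb N_0^\Omega$ and $x\ge0$ let
$$D(b,x):=\sum_i\Big(b_i\log\frac{b_i}{x_i}-b_i+x_i\Big).$$
A summand equals $x_i$ if $b_i=0$, and $+\infty$ if $b_i>0=x_i$. We put $\beta:=\sum_ib_i$ and $\tau_L:=\min_{c\ge0}D(b,c1)$.

### 2.2 Relation between the penalized and the constrained problem

Let $b\neq0$. The solution set $\mathrm{SOL}(P_{2,\lambda})$ is nonempty, compact and convex. By Fermat's rule, $x\ge0$ belongs to it if and only if there are $p_i\in\partial|\cdot|_q((\nabla x)_i)$ such that $z:=\nabla^*p$ satisfies
$$z_i\ge-\lambda,\qquad x_i(z_i+\lambda)=\lambda b_i\qquad\text{for all }i.\tag{2}$$
Since $z\in\partial J(x)$, we have $|z_i|\le\lambda_*$.

Let $V(\lambda)$ be the optimal value of $(P_{2,\lambda})$, with $V(0):=0$. It is concave and nondecreasing, and $0\le V(\lambda)\le\min\{\lambda\tau_L,4\beta\}$. Let $D^+(\lambda)$ and $D^-(\lambda)$ be the largest and smallest value of $D(b,\cdot)$ on $\mathrm{SOL}(P_{2,\lambda})$. By Danskin's theorem these are the left and right derivatives of $V$.

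**Lemma 2.1.** *Let $b\in\mathbb N_0^\Omega$, $b\ne0$.*

*i) Every $x\in\mathrm{SOL}(P_{2,\lambda})$ satisfies $x\le\max_ib_i$, $\|x\|_2\le\|b\|_2$, $\sum_i x_i\le\beta$ and*
$$D(b,x)=V(\lambda)/\lambda-\beta+\textstyle\sum_ix_i .\tag{3}$$

*ii) The function $r\mapsto\exp\big(rV(1/r)/\beta\big)$ is concave on $(0,\infty)$.*

*iii) For $\lambda>\lambda_*$ the solution of $(P_{2,\lambda})$ is unique. For $\lambda_*\le\lambda<\lambda'$,*
$$0\le D^-(\lambda)-D^-(\lambda')\le(\lambda'-\lambda)\|b\|_2^2 .\tag{4}$$

*Proof.* i) Truncation at $\max_i b_i$ gives the first bound. For small $\varepsilon>0$, replacing $x_i$ by $x_i-\varepsilon x_i^2$ does not increase $J$, so it cannot decrease $D$. Hence $\sum x_i^2\le\sum b_ix_i$, which gives the second bound. For $\sigma>0$,
$$D(b,\sigma x)=D(b,x)+(\sigma-1)\textstyle\sum_i x_i-\beta\log\sigma.\tag{5}$$
Optimality of $\sigma=1$ yields $J(x)=\lambda(\beta-\sum_i x_i)$, as in [15, Lemma 3.3]. This implies the third bound and (3).

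ii) Put $W(r):=rV(1/r)=\min\{rJ+D(b,\cdot)\}$, and let $x$ attain this minimum. Test $W(r')$ with $\sigma x$, where $\sigma:=\beta/(r'J(x)+\sum_i x_i)$. By (5) and $\sum_i x_i=\beta-rJ(x)$,
$$W(r')\le W(r)+\beta\log\big(1+(r'-r)J(x)/\beta\big).$$
Thus $\exp(W/\beta)$ has a touching affine majorant at every point.

iii) Setting $x$ to zero on $\{b=0\}$ changes the objective by at most $(\lambda_*-\lambda)\sum_{b_i=0}x_i$. For $\lambda>\lambda_*$ all solutions therefore vanish there, and strict convexity in the remaining variables gives uniqueness. For $\lambda=\lambda_*$ the solution attaining $D^-$ vanishes there.

Let $x,x'$ attain $D^-(\lambda),D^-(\lambda')$, and let all sums run over $\{b>0\}$. On this set, (2) gives $|1-b_i/x_i|\le1$ and $|1-b_i/x_i'|\le1$. With $\Theta:=\sum b_i(x_i-x_i')^2/(x_ix_i')$, monotonicity of $\partial J$ and (2) give
$$\lambda\Theta\le(\lambda'-\lambda)\sum(x_i-x_i')(1-b_i/x_i')\le(\lambda'-\lambda)\|x-x'\|_1 .$$
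Since $b_i\ge1$, the Cauchy–Schwarz inequality and i) yield $\|x-x'\|_1^2\le\Theta\sum x_ix_i'\le\Theta\|b\|_2^2$. Hence $\|x-x'\|_1\le(\lambda'-\lambda)\|b\|_2^2$. Finally, by convexity,
$$D(b,x)-D(b,x')\le\sum(1-b_i/x_i)(x_i-x_i')\le\|x-x'\|_1.\qquad\square$$

**Theorem 2.2.** *For $0<\tau<\tau_L$ there is a unique $\hat\lambda=\hat\lambda(\tau)>0$ such that $(P_{1,\tau})$ and $(P_{2,\hat\lambda})$ have a common solution. It is characterized by $D^-(\hat\lambda)\le\tau\le D^+(\hat\lambda)$, and*
$$\mathrm{SOL}(P_{1,\tau})=\{x\in\mathrm{SOL}(P_{2,\hat\lambda}):D(b,x)=\tau\}.\tag{6}$$

*Proof.* As $\lambda\to0$, all cluster points of solutions are constant, so $V(\lambda)/\lambda\to\tau_L$. Since $V$ is bounded, $V(\lambda)-\tau\lambda$ has a maximizer $\hat\lambda>0$. The maximizers are characterized by $D^-\le\tau\le D^+$.

If there were two, then $V(\lambda)=a+\tau\lambda$ on some interval $[\lambda_1,\lambda_2]$. Lemma 2.1 ii) forces $a=0$. By concavity $V$ is then linear on $[0,\lambda_2]$, contradicting $\tau<\tau_L$.

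By (3), $D(b,\cdot)$ is affine on $\mathrm{SOL}(P_{2,\hat\lambda})$, so the right-hand side of (6) is nonempty. Every feasible $x$ satisfies $J(x)\ge V(\hat\lambda)-\hat\lambda\tau$, with equality exactly on this set. This proves (6). If such an $x$ also solves $(P_{2,\lambda})$, then $D^-(\lambda)\le\tau\le D^+(\lambda)$, so $\lambda=\hat\lambda$. $\square$

For $\tau\ge\tau_L$ we put $\hat\lambda(\tau):=0$. Then $\hat\lambda(\tau)$ always maximizes $V(\lambda)-\tau\lambda$ on $[0,\infty)$.

### 2.3 Poisson data

Throughout, $f:[0,1]^2\to[f_{\min},f_{\max}]\subset(0,\infty)$ is continuous almost everywhere, and $t>0$ is the exposure time. *Poisson data* are independent counts
$$b_i\sim\operatorname{Poisson}\big(tf(i/N)\big),\qquad i\in\Omega .$$
An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. The symbols $\mathbb P_\mu$ and $\mathbb E_\mu$ refer to independent counts of constant mean $\mu$.

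We use the following consequence of dominated convergence. If $F$ is a continuous function of the means in a window of fixed size, then its average over all windows in $\Omega$, or over a tiling by such windows, converges to $\int F(tf(y),\dots,tf(y))\,dy$.

## 3 Total Variation - I-Divergence Problems with Zero Counts

### 3.1 Cheeger constants

For a finite nonempty set $Z\subset\mathbb Z^2$ let
$$h(Z):=\min\{J(u):\ u\ge0,\ \operatorname{supp}u\subset Z,\ \textstyle\sum_iu_i=1\}.$$
For $q=2$ we define
$$\mathcal R_2:=\{h(\{1,\dots,\ell\}^2):\ \ell=1,2,\dots\}.$$
The value for $\ell=1$ is $2+\sqrt2$, and the value for side $\ell$ lies in $(0,4/\ell]$. Hence $\mathcal R_2$ is infinite and accumulates at zero. For $q=1$ we can prescribe the ratio of perimeter to area.

**Lemma 3.1.** *For every $\lambda\in\mathcal R_1$ there is a finite nonempty $Z\subset\mathbb Z^2$ with $\operatorname{Per}(Z)=\lambda|Z|$ and $\operatorname{Per}(A)\ge\lambda|A|$ for all $A\subset Z$.*

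*Proof.* Put $\omega(A):=\operatorname{Per}(A)-\lambda|A|$. This is additive over connected components, so it suffices to test connected sets $A$. For $\lambda=2+2/m$ take a row of $m$ pixels. Now let $\lambda\le2$ be rational.

1\. *Two tiles.* A set meeting $a$ columns and $c$ rows has perimeter at least $2(a+c)$. Hence a set of $m$ pixels has perimeter at least $P(m):=2\lceil2\sqrt m\,\rceil$, cf. [12]. Let $m\ge1$ be minimal with $\varepsilon:=P(m)-\lambda m<\lambda$. Since $4-\lambda\ge\lambda$, we have $m\ge2$, and
$$\omega(A)\ge\lambda\qquad\text{if }1\le|A|<m.\tag{7}$$
By minimality, the nonnegative even integer $P(m)-P(m-1)$ is smaller than $\lambda$, so it is zero. It follows that $0\le\varepsilon<\lambda$.

Let $a:=\lfloor P(m)/4\rfloor$ and $c:=\lceil P(m)/4\rceil\ge2$. Then $a(c-1)<m-1<m\le ac$. Shorten the last row of $\{1,\dots,a\}\times\{1,\dots,c\}$ from the right until $m$, respectively $m-1$, pixels remain. Both tiles contain the opposite corners $(1,c)$ and $(a,1)$ and have perimeter $P(m)$. Their values of $\omega$ are $\varepsilon$ and $\varepsilon+\lambda$.

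2\. *A chain of tiles.* Put $\sigma_0:=\lambda$ and $\sigma_j:=j\varepsilon\bmod\lambda\in[0,\lambda)$ for $j\ge1$. Since $\varepsilon/\lambda$ is rational, $\sigma_K=0$ for some $K\ge1$. Each difference $\sigma_j-\sigma_{j-1}$ equals $\varepsilon-\lambda$ or $\varepsilon$. We can therefore choose tiles $C_1,\dots,C_K$ with
$$\omega(C_j)-\lambda=\sigma_j-\sigma_{j-1}.$$
Place them from left to right. Between consecutive tiles leave one column containing a single bridge pixel, adjacent to the corner $(a,1)$ of the left tile and the corner $(1,c)$ of the right tile. Let $Z$ be the union. A bridge changes $\omega$ by $-\lambda$, so $\omega(Z)=\lambda+\sigma_K-\sigma_0=0$.

3\. *Subsets.* Let $A\subset Z$ be connected. A single bridge has $\omega>0$. Deleting a bridge with only one neighbor in $A$ lowers $\omega$ by $2-\lambda\ge0$. We may thus assume that $A$ meets $C_k,\dots,C_l$ and contains exactly the bridges between them. Then
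$$\omega(A)=\lambda+\sum_{j=k}^l\big(\omega(A\cap C_j)-\lambda\big).$$
For $k<j<l$ the set $A\cap C_j$ joins two opposite corners. It meets all rows and columns of $C_j$, so $\omega(A\cap C_j)\ge\omega(C_j)$. An end tile is either contained in $A$ or contributes a nonnegative term by (7). Hence $\omega(A)\ge\lambda+\sigma_{l'}-\sigma_{k'}\ge0$ for some $k'\le l'$. $\square$

### 3.2 Local patterns

Fix $\lambda$ and $b$. Let $Z\subset\{b=0\}$, and let $u\ge0$, $u\ne0$, be supported in $Z$. We call $Z$ a *switch with profile $u$* if every solution of $(P_{2,\lambda})$ can be changed on $Z$ into a vector $\tilde x$ such that $\tilde x$ and $\tilde x+u$ are both solutions. The sets below may be translated. They are assumed to lie at a sufficiently large fixed distance from the boundary of $\Omega$.

**Lemma 3.2.** *Let $q=1$, and let $\lambda$ and $Z$ be as in Lemma 3.1. If $b=0$ on $Z$ and $b\ge1$ on all outer neighbors of $Z$, then $Z$ is a switch with profile $\frac{\lambda}{\lambda+4}1_Z$.*

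*Proof.* By the coarea formula, $J(w)\ge\lambda\sum_i w_i$ for all $w\ge0$ supported in $Z$. Let $x$ be a solution and take $w=(\max x-x)1_Z$. Since $\operatorname{Per}(Z)=\lambda|Z|$, we obtain
$$\sum_{\substack{\text{edges }ij\\ i\in Z,\ j\notin Z}}x_i\ \le\sum_{\substack{\text{edges }ij\\ i,j\in Z}}|x_i-x_j|+\lambda\sum_{i\in Z}x_i .$$
By the triangle inequality, $\tilde x:=x1_{\Omega\setminus Z}$ is therefore a solution. By (2), $\tilde x\ge a:=\lambda/(\lambda+4)$ on the outer neighbors of $Z$. Adding $a1_Z$ thus lowers $J$ by $a\operatorname{Per}(Z)$ and raises $\lambda D$ by the same amount. $\square$

In the isotropic case we make the solution exactly constant around the zeros. This has to persist under the influence of the surrounding data.

**Lemma 3.3.** *Let $q=2$, let $Z$ be a square, $\lambda:=h(Z)$, and let $u$ attain $h(Z)$. There are a finite set $Q\supset Z$ and exponentially decaying weights $w_i>0$, $i\in\mathbb Z^2$, with the following property. For every $K>0$ there is a pattern $b^0\in\mathbb N_0^Q$ such that $Z$ is a switch with profile $u$ whenever*
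$$b=b^0\text{ on }Q\qquad\text{and}\qquad\sum_{i\in\Omega\setminus Q}w_ib_i\le K.\tag{8}$$

*Proof.* Write $Z=\{3,\dots,m-3\}^2$, and put
$$I:=\{1,\dots,m-1\}^2,\qquad Q:=\{1,\dots,m\}^2\setminus\{(m,m)\},\qquad A:=Q\setminus Z.$$
The triple $T_i:=\{i,i+e_1,i+e_2\}$ lies in $Q$ exactly when $i\in I$. Call it *inner* if it meets $Z$, *free* if it lies in $A$, and *outer* if it meets both $Q$ and its complement. Outer triples do not meet $Z$. The indices of the free triples form a connected subset of $I$, and these triples cover $A$. Hence their edges connect $A$.

1\. *A dual field $p^0$.* If $y\in\mathbb R^Q$ is nonnegative on $A$, its negative part $y_-$ is supported in $Z$. Therefore
$$\sum_{T_i\text{ inner}}|(\nabla y)_i|_2+\lambda\sum_Zy_i\ \ge\ J(y_-)-\lambda\sum_Z(y_-)_i\ \ge0 .$$
Fermat's rule at $y=0$ gives vectors $|p^0_i|_2\le1$ on the inner triples whose contribution to $\nabla^*p^0$ is $-\lambda$ on $Z$ and nonnegative on $A$.

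On free triples put $p_i^0:=0$. On outer triples put $p_i^0:=(\nabla1_Q)_i/|(\nabla1_Q)_i|_2$. Each edge leaving $Q$ starts a straight ray outside $Q$. Continue its component of $p^0$ along this ray, lowering the modulus by $\lambda/4$ per edge until it reaches zero. All other components are zero. Two rays share a pixel or a vector $p^0_i$ outside $Q$ only at $(m,m)$, where both components have modulus at most $1/\sqrt2$. Thus $p_i^0\in\partial|\cdot|_2((\nabla1_Q)_i)$ for all $i$, and $z^0:=\nabla^*p^0$ satisfies
$$z^0=-\lambda\text{ on }Z,\qquad z^0\ge0\text{ on }A,\qquad z^0\ge-\lambda/2\text{ outside }Q.$$

For a large number $\nu$ define $b^0:=0$ on $Z$, and $b_i^0:=\lceil a_i\nu\rceil$ on $A$, where $a_i:=1+z_i^0/\lambda\ge1$. Let $w_i:=(1+\lambda/16)^{-\rho_i}$, where $\rho_i$ is the graph distance from $i$ to $\{0,\dots,m+1\}^2$.

2\. *An estimate.* Assume (8), and let $x,p,z$ satisfy (2). Put $y:=x-\nu1_Q$. By monotonicity, $\langle p_i-p_i^0,(\nabla y)_i\rangle\ge0$ for every $i$. Multiply by $w_i$, sum over $i$, and use on each edge
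$$w_jy_j-w_iy_i=w_i(y_j-y_i)+(w_j-w_i)y_j.$$
The last term vanishes for $j\in Q$ and has modulus at most $\lambda w_jx_j/16$ otherwise. Each $j$ occurs for at most two edges, and the components of $p-p^0$ are bounded by two. This gives
$$\sum_iw_i(z_i-z_i^0)y_i\ge-\frac\lambda4\sum_{i\notin Q}w_ix_i .$$
By (2), the term $(z_i-z_i^0)y_i$ is nonpositive on $Z$ and at most $\lambda b_i-\lambda x_i/2$ outside $Q$. On $A$ it equals
$$\lambda(b_i/x_i-a_i)(x_i-\nu)\le\lambda-\lambda(x_i-\nu)^2/x_i.$$
Consequently
$$\sum_{i\in A}\frac{(x_i-\nu)^2}{x_i}+\frac14\sum_{i\notin Q}w_ix_i\le|A|+K.$$
As $\nu\to\infty$, it follows that $x/\nu\to1_Q$ on the outer triples. Since $\nabla1_Q\neq0$ there, $p_i\to p_i^0$ on these triples. The convergence is uniform in $N$, in $b$ subject to (8), and in the solution.

3\. *Exact flatness.* Define $p'_i:=p_i$ for $i\notin I$ and $p'_i:=p_i^0$ on inner triples. We choose $p'$ on the free triples, and a number $\nu'$, such that
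$$(\nabla^*p')_i=\lambda(b_i/\nu'-1),\qquad i\in A.\tag{9}$$
The free components cancel when (9) is summed over $A$. For large $\nu$ this sum determines $\nu'$, and $\nu'/\nu\to1$ by Step 2. What remains is a linear system for the free components whose right-hand side has sum zero and tends to zero. Since the free edges connect $A$, it has a solution tending to zero. Fix $\nu$ so large that always $|p_i'|_2\le1$ and $\nu'\ge1$.

The field $p-p'$ is supported in $I$. By (2) and (9),
$$0\le\langle p-p',\nabla x\rangle=\sum_{i\in Z}(z_i+\lambda)(x_i-\nu')-\lambda\sum_{i\in A}\frac{b_i(x_i-\nu')^2}{x_i\nu'} .$$
The first sum is nonpositive, so $x=\nu'$ on $A$.

Now write the values on $Z$ as $\nu'-y$, with $y$ supported in $Z$. Up to a constant, the objective is $J(y)-\lambda\sum_i y_i\ge0$. It vanishes for $y=u$ and $y=0$, and both choices are feasible because $u\le1\le\nu'$. $\square$

### 3.3 Solution sets for Poisson data

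**Theorem 3.4.** *Let $q\in\{1,2\}$ and $\lambda\in\mathcal R_q$. There is $c>0$, which can be chosen uniformly for $t$ in a compact subset of $(0,\infty)$, such that the following holds w.h.p. for Poisson data.*

*i) $\mathrm{SOL}(P_{2,\lambda})$ has dimension at least $cn$, and $D^+(\lambda)-D^-(\lambda)\ge cn$.*

*ii) If $\varepsilon>0$ and $D^-(\lambda)+\varepsilon n\le\tau\le D^+(\lambda)-\varepsilon n$, then $\hat\lambda(\tau)=\lambda$. Moreover, $\mathrm{SOL}(P_{1,\tau})$ has dimension at least $cn$ and $\ell_1$-diameter at least $c\varepsilon n$.*

*Proof.* Pack $\Omega$ with disjoint boxes $j+[-R,R]^2$, where $R$ is large and fixed. For $q=1$, each box carries the pattern of Lemma 3.2 at its center independently, with probability bounded below.

For $q=2$ take $K:=1+2tf_{\max}\sum_iw_i$ in Lemma 3.3, using the largest $t$ of the compact set. The pattern $b^0$ has probability at least some $\pi>0$, independent of $R$. By Markov's inequality and independence, with probability at least $\pi/2$ the pattern occurs on $j+Q$ and the rest of the box contributes at most $K-1$ to the sum in (8). These events are independent for different boxes. The number of boxes whose exterior contributes more than one is at most $\beta\sum_{|i|_\infty>R}w_i$, and $\beta\le2tf_{\max}n$ w.h.p. The weights decay exponentially, so for large $R$ this number is below $\pi n/(4(2R+1)^2)$.

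In both cases there are w.h.p. $M\ge c_1n$ switches, with $M$ even, such that no summand of $J$ involves two of them. Their profiles $u_1,\dots,u_M$ are translates of a fixed $u$. Changes of the objective at different switches add up. Hence $\mathrm{SOL}(P_{2,\lambda})$ contains a cube
$$\Big\{\tilde x+\sum_k\theta_ku_k:\ \theta\in[0,1]^M\Big\}.$$
By (3), this proves i).

The slice $\sum_k\theta_k=M/2$ has dimension $M-1$ and $\ell_1$-diameter $M\|u\|_1$, and $D(b,\cdot)$ is constant on it. Take its convex combination with a solution attaining $D^+$ or $D^-$, so that the divergence becomes $\tau$. By Lemma 2.1 i), $D^+-D^-\le\beta$, so the weight of the slice is at least $\varepsilon n/\beta$. Now ii) follows from Theorem 2.2. $\square$

Since $\lambda_*\in\mathcal R_q$, the uniqueness threshold in Lemma 2.1 iii) is sharp.

**Example 3.5.** Let $q=1$, $\lambda=4$ and $f\equiv1$. Every zero with four positive neighbors is a switch of height $1/2$, and no edge joins two such zeros. Hence $\hat\lambda(\tau)=4$ on an interval whose length is w.h.p. at least $(\frac12e^{-t}(1-e^{-t})^4-o(1))\,n$. For $t=\log5$ this exceeds $0.04\,n$.

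## 4 The Regularization Parameter for Large Images

### 4.1 Existence of the limit

For a single Poisson variable $B$ of mean $\mu$, put $g(\mu):=\mathbb E\,D(B,\mu)$, and let $\gamma(t):=\int g(tf(y))\,dy$. Since $D(B,\mu)\le(B-\mu)^2/\mu$, we have $g\le1$. Let $V_\ell(\lambda)$ be the optimal value of the penalized problem on an $\ell\times\ell$ square, and set
$$v_\ell(\lambda,t):=\ell^{-2}\int\mathbb E_{tf(y)}V_\ell(\lambda)\,dy .$$

**Lemma 4.1.** *For Poisson data, $V(\lambda)/n$ converges in $L^1$ to a number $v(\lambda,t)$. The function $v$ is continuous on $[0,\infty)\times(0,\infty)$, and it is strictly concave and increasing in $\lambda$. For all $\ell$,*
$$v_\ell(\lambda,t)\le v(\lambda,t)\le\min\{\lambda\gamma(t),\,4tf_{\max}\}.\tag{10}$$
*Its left and right derivatives $d^+(\lambda,t)$ and $d^-(\lambda,t)$ with respect to $\lambda$ satisfy $d^+>d^-$ for $\lambda\in\mathcal R_q$.*

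*Proof.* Split $\Omega$ into $\ell\times\ell$ blocks $C$, with optimal values $V_C$, and at most $2\ell N$ remaining pixels. Dropping the edges between these parts gives a lower bound for $V$. Gluing the block solutions, with $x_i=b_i$ on the remaining pixels, gives an upper bound. By Lemma 2.1 i),
$$0\le V-\sum_CV_C\le4\ell\sum_C\max_Cb+4\sum_{\text{remaining }i}b_i .$$
We have $\mathbb E\max_Cb\le(\sum_C\mathbb Eb_i^4)^{1/4}=O(\ell^{1/2})$. The right-hand side therefore has mean $O(n\ell^{-1/2}+\ell N)$, uniformly in $\lambda$ and for bounded $t$.

For fixed $\ell$, the $V_C$ are independent with bounded variances, so $n^{-1}\sum_CV_C\to v_\ell$ in $L^1$. Letting $\ell\to\infty$ gives the limit $v$, with $0\le v-v_\ell=O(\ell^{-1/2})$. Each $v_\ell$ is continuous, hence so is $v$. Testing $V_\ell$ with the constant $tf(y)$ and with $b$ gives (10).

For $\lambda\in\mathcal R_q$ and $0<\varepsilon<\lambda$, Theorem 3.4 shows that w.h.p.
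$$2V(\lambda)-V(\lambda-\varepsilon)-V(\lambda+\varepsilon)\ge\varepsilon cn.$$
Thus $d^+-d^-\ge c$.

Concavity, monotonicity and Lemma 2.1 ii) pass to the limit, with $t\int f$ in place of $\beta$. If $v$ were affine on $[\lambda_1,\lambda_2]$, it would be linear on $[0,\lambda_2]$, as in the proof of Theorem 2.2. This is impossible, because its kinks accumulate at zero. $\square$

**Theorem 4.2.** *Let $q\in\{1,2\}$ and $\kappa>0$. For Poisson data, $\hat\lambda(\kappa n)$ converges in probability to a number $\Lambda(\kappa,t)$. The function $\Lambda$ is continuous and nonincreasing in $\kappa$. For $\lambda>0$,*
$$\Lambda(\kappa,t)=\lambda\quad\Longleftrightarrow\quad\kappa\in[d^-(\lambda,t),d^+(\lambda,t)]\subset(0,\infty).\tag{11}$$
*This interval has positive length for $\lambda\in\mathcal R_q$ and is a single point for $\lambda>\lambda_*$.*

*Proof.* Let $\Lambda(\kappa,t)$ be the unique maximizer of $v(\lambda,t)-\kappa\lambda$ on $[0,\infty)$. By (10) it is locally bounded, so uniqueness and the continuity of $v$ make it continuous. Monotonicity and (11) follow from concavity.

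W.h.p. the concave function $V(\lambda)/n-\kappa\lambda$ is larger at $\Lambda$ than at $\Lambda+\varepsilon$, and than at $\Lambda-\varepsilon$ if this is nonnegative. Hence $|\hat\lambda(\kappa n)-\Lambda|\le\varepsilon$ w.h.p.

The claim for $\lambda\in\mathcal R_q$ is part of Lemma 4.1. For $\lambda-\varepsilon\ge\lambda_*$, (4) gives
$$2V(\lambda)-V(\lambda-\varepsilon)-V(\lambda+\varepsilon)\le2\varepsilon^2\|b\|_2^2.$$
Since $\mathbb E\|b\|_2^2=O(n)$, we conclude that $d^+=d^-$ for $\lambda>\lambda_*$. $\square$

### 4.2 All plateaus in the anisotropic case

Theorem 4.2 leaves two possibilities open. Many small jumps of $D^\pm$ could merge into an additional plateau of $\Lambda$. Also, on a plateau, $\hat\lambda$ could approach the height without attaining it. For $q=1$ neither happens.

**Theorem 4.3.** *Let $q=1$ and $\lambda>0$. For Poisson data the following holds.*

*i) $D^\pm(\lambda)/n\to d^\pm(\lambda,t)$ in probability, and $d^\pm(\lambda,t)$ are continuous in $t$.*

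*ii) The interval in (11) has positive length if and only if $\lambda\in\mathcal R_1$.*

*iii) If $d^-(\lambda,t)<\kappa<d^+(\lambda,t)$, then w.h.p. $\hat\lambda(\kappa n)=\lambda$, and the dimension and $\ell_1$-diameter of $\mathrm{SOL}(P_{1,\kappa n})$ are at least a positive multiple of $n$.*

*Proof.* 1\. *Level sets.* We use the decomposition from [8, 10]. For $s>0$ and $S\subset\Omega$ let
$$E_s(S):=\operatorname{Per}(S)+\lambda\sum_{i\in S}(1-b_i/s),$$
counting only edges in $\Omega$. For $x$ with finite divergence,
$$J(x)+\lambda D(b,x)=\int_0^\infty\Big(E_s(\{x>s\})-\lambda\sum_{b_i>s}(1-b_i/s)\Big)ds .$$
By submodularity, $E_s$ has a smallest minimizer $S_s^-$ and a largest minimizer $S_s^+$, and both are nonincreasing in $s$. For small $s$ they contain $\{b>0\}$. From $E_s(S_s^+)\le0$ we get $s|S_s^+|\le\sum_{S_s^+}b_i$, and hence
$$|S_s^\pm|\le\min\{n,\|b\|_2^2/s^2\}.\tag{12}$$
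Thus $x^\pm:=\int_0^\infty1_{S_s^\pm}\,ds$ minimize the integrand for almost every $s$. They are the largest and the smallest solution. By (3),
$$D^\pm(\lambda)=V(\lambda)/\lambda-\beta+\int_0^\infty|S_s^\pm|\,ds.\tag{13}$$

2\. *Localization.* The Appendix defines numbers $\eta_i^+(B)\le\eta_i^-(B)$ that depend only on the counts in a box $B\ni i$, and continuously on $\lambda$. If $B$ and its neighbors lie in $\Omega$, then by (16)
$$\eta_i^-(B)\le0\ \Rightarrow\ i\in S_s^+\ \Rightarrow\ \eta_i^+(B)\le0,$$
and the same holds for $S_s^-$ with strict inequalities. By Lemma A.1 i) we can define
$$\begin{aligned}p^+(\lambda,s,\mu)&:=\inf_B\mathbb P_\mu(\eta_0^+(B)\le0)=\sup_B\mathbb P_\mu(\eta_0^-(B)\le0),\\ p^-(\lambda,s,\mu)&:=\inf_B\mathbb P_\mu(\eta_0^+(B)<0)=\sup_B\mathbb P_\mu(\eta_0^-(B)<0).\end{aligned}$$
Each function is both an infimum and a supremum of continuous functions of $\mu$, so it is continuous in $\mu$. The first formula for $p^+$ shows that it is upper semicontinuous in $\lambda$. The second formula for $p^-$ shows that it is lower semicontinuous in $\lambda$.

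Letting first $N\to\infty$ and then $B\uparrow\mathbb Z^2$ gives $\mathbb E|S_s^\pm|/n\to\int p^\pm(\lambda,s,tf(y))\,dy$. By (12), these quantities are at most $\min\{1,C/s^2\}$, with $C$ independent of $\lambda$ and locally bounded in $t$. So (13) yields
$$\frac{\mathbb ED^\pm(\lambda)}n\to\tilde d^\pm(\lambda,t):=\frac{v(\lambda,t)}\lambda-t\int f+\int_0^\infty\!\!\int p^\pm(\lambda,s,tf(y))\,dy\,ds.\tag{14}$$
By dominated convergence and Fatou's lemma, $\tilde d^\pm$ are continuous in $t$ and have the same semicontinuity in $\lambda$ as $p^\pm$.

3\. *Conclusion.* Passing to the limit in the supergradient inequality for $V$ shows that $\tilde d^\pm\in[d^-,d^+]$. In particular, $\tilde d^+(\lambda',t)\ge d^+(\lambda,t)$ for $\lambda'<\lambda$. Upper semicontinuity therefore gives $\tilde d^+=d^+$. Likewise $\tilde d^-=d^-$.

The bound $D^+(\lambda)\le(V(\lambda)-V(\lambda-\varepsilon))/\varepsilon$ and Lemma 4.1 show that the positive part of $D^+/n-d^+$ tends to zero in $L^1$. Its mean tends to zero by (14), so $D^+/n\to d^+$ in $L^1$. The argument for $D^-$ is symmetric. This proves i).

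If $\lambda\notin\mathcal R_1$, Lemma A.1 ii) gives $p^+=p^-$ for all $\mu$ and all $s$ outside a countable set. Then $d^+=d^-$ by (14). Together with Theorem 4.2 this proves ii). Finally, iii) follows from i), ii) and Theorem 3.4. $\square$

## 5 The Standard Value for τ

We now fix $\tau=n/2$ and vary the exposure. The first lemma shows that every interval in (11) is carried across $1/2$.

**Lemma 5.1.** *Let $q\in\{1,2\}$. Then $\gamma(t)\to0$ as $t\to0$. For every $\lambda>0$ we have $d^-(\lambda,t)>1/2$ for all sufficiently large $t$.*

*Proof.* Since $B\log B\le B(B-1)$, we have $g(\mu)\le\mu^2-\mu\log\mu$. This gives the first claim.

Next, $D(B,\mu)=\mu\varphi((B-\mu)/\mu)$ with $\varphi(y):=(1+y)\log(1+y)-y$. The sixth derivative of $\varphi$ is positive, so
$$\varphi(y)\ge y^2/2-y^3/6+y^4/12-y^5/20,\qquad y\ge-1.$$
The central moments of $B$ of orders two to five are $\mu$, $\mu$, $3\mu^2+\mu$ and $10\mu^2+\mu$. Hence
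$$\gamma(t)\ge\frac12+\frac1{12tf_{\max}}-O(t^{-2}).\tag{15}$$

Consider a block of side $\ell:=\lceil t^{2/3}\rceil$ with counts of constant mean $\mu\in[tf_{\min},tf_{\max}]$. Let $\bar b$ be their average. Let $Y$ be the largest modulus of a sum of $b_i-\mu$ over an initial segment of a row. Take partial sums of $b_i$ minus the row average along each row, and of the row average minus $\bar b$ along each column. Up to sign, these form a field $P$ with $\nabla^*P=b-\bar b1$ whose components are bounded by $2Y$.

If $Y\le\mu/(4\lambda+1)$, then $\bar b\ge\mu-Y\ge4\lambda Y$. In this case $p:=\lambda P/\bar b$ satisfies (2) for $x=\bar b1$, so $V_\ell(\lambda)=\lambda D(b,\bar b1)$. By Bernstein's inequality, the bound on $Y$ fails with probability at most $2\ell^2\exp(-ct^{1/3})$. Moreover,
$$D(b,\bar b1)=D(b,\mu1)-D(\ell^2\bar b,\ell^2\mu)$$
has mean at least $\ell^2g(\mu)-1$ and $L^2$-norm $O(\ell^2)$. By (10) and the Cauchy–Schwarz inequality,
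$$v(\lambda,t)\ge\lambda\gamma(t)-O(t^{-4/3})$$
for every fixed $\lambda$. Applying this to $2\lambda$ and using the upper bound in (10), we find
$$d^-(\lambda,t)\ge\frac{v(2\lambda,t)-v(\lambda,t)}\lambda\ge\gamma(t)-O(t^{-4/3}).$$
By (15), this exceeds $1/2$ for large $t$. $\square$

**Theorem 5.2.** *Let $f$ be as in Section 2.3 and $\tau=n/2$.*

*i) For $q\in\{1,2\}$, the function $t\mapsto\Lambda(1/2,t)$ is continuous, vanishes for small $t$, and tends to infinity as $t\to\infty$.*

*ii) Let $q=1$ and $\lambda\in\mathcal R_1$, or let $q=2$ and $\lambda=2+\sqrt2$. There is a nonempty open interval of exposures $t$ for each of which w.h.p.*
$$\hat\lambda(n/2)=\lambda,$$
*and the dimension and $\ell_1$-diameter of $\mathrm{SOL}(P_{1,n/2})$ are at least a positive multiple of $n$.*

*iii) For $q=1$, the function in i) is locally constant on a dense open subset of $\{t:\Lambda(1/2,t)<2\}$.*

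*Proof.* Part i) follows from Theorem 4.2, (10) and Lemma 5.1.

ii) Choose $t_1,t_2$ with $\Lambda(1/2,t_1)<\lambda<\Lambda(1/2,t_2)$. This means $d^+(\lambda,t_1)<1/2<d^-(\lambda,t_2)$.

For $q=1$, the functions $d^-(\lambda,\cdot)<d^+(\lambda,\cdot)$ are continuous. Their mean equals $1/2$ at some point between $t_1$ and $t_2$. Near this point $d^-<1/2<d^+$, and Theorem 4.3 iii) applies.

For $q=2$ and $\lambda=\lambda_*$, (4) gives
$$0\le D^-(\lambda_*)-\frac{V(\lambda_*+\varepsilon)-V(\lambda_*)}\varepsilon\le\varepsilon\|b\|_2^2 .$$
Hence $D^-(\lambda_*)/n\to d^-(\lambda_*,t)$ in $L^1$. The same bound shows that $d^-(\lambda_*,\cdot)$ is a locally uniform limit of difference quotients of $v$, so it is continuous. Let $c$ be the constant of Theorem 3.4 for the exposures between $t_1$ and $t_2$. On some open subinterval we have $1/2-c<d^-(\lambda_*,t)<1/2$. There Theorem 3.4 i) shows that w.h.p. the hypothesis of Theorem 3.4 ii) holds for $\tau=n/2$ and some fixed $\varepsilon>0$.

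iii) Take an interval in the stated set. If $\Lambda(1/2,\cdot)$ is not constant on it, then it crosses a rational $\lambda\in(0,2)$. The proof of ii) provides a subinterval on which it equals $\lambda$. $\square$

## 6 Summary and Conclusions

For TV denoising with zero counts, the constraint still determines the regularization parameter. The converse fails, and so does uniqueness of the restored image. Thus parts ii) and iii) of [15, Theorem 3.2] do not extend to $b\ge0$, even for the identity operator and typical Poisson data. For anisotropic TV, the parameters at which the limiting discrepancy jumps are exactly those in (1), whatever the intensity and exposure.

The following questions remain open.

- For isotropic TV we have not classified the plateaus, and we do not know whether their heights are dense in an interval.
- Apart from Example 3.5, our lower bounds on the plateau lengths come from rare patterns and are very small. Their true size is unknown.
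- We have treated denoising only. With blur, the forward operator couples zero and positive counts, and different patterns would be needed.

## A Appendix

### A.1 Ground states

Fix $\lambda,s>0$ and put $\alpha:=\lambda/s$. For real data $b$ on $\mathbb Z^2$, a finite box $B$ and $S\subset\mathbb Z^2$, let
$$E_B(S):=\#\{\text{edges meeting }B\text{ with exactly one endpoint in }S\}+\sum_{i\in S\cap B}(\lambda-\alpha b_i).$$
We minimize over the sets that agree outside $B$ with a boundary condition $X\subset\mathbb Z^2$. For $i\in B$ put
$$\eta_i^X(B):=\min_{S\ni i}E_B(S)-\min_{S\not\ni i}E_B(S).$$
Then $i$ lies in the smallest minimizer if and only if $\eta_i^X(B)<0$, and in the largest if and only if $\eta_i^X(B)\le0$. The superscripts $+$ and $-$ stand for $X=\mathbb Z^2$ and $X=\emptyset$.

By submodularity, $\eta_i^X(B)$ is nonincreasing in $X$ and in $b$. Let $\eta_i$ be the analogous difference on a larger box with any boundary condition, or for $E_s$ on a square $\Omega$ containing $B$ and its neighbors. Minimizing first inside $B$ shows that
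$$\eta_i^+(B)\le\eta_i\le\eta_i^-(B).\tag{16}$$
In particular, $\eta_i^+(B)\uparrow\eta_i^+$ and $\eta_i^-(B)\downarrow\eta_i^-$ as $B\uparrow\mathbb Z^2$.

The *cost* of a finite change of $S$ is the resulting change of $E_B$ for large $B$. A *ground state* is a set for which no finite change has negative cost. The sets
$$G^-:=\{i:\eta_i^-<0\},\qquad G^+:=\{i:\eta_i^+\le0\}$$
are the pointwise limits of the smallest minimizers $G_B^-$ for the condition $-$, and of the largest minimizers $G_B^+$ for the condition $+$. Hence they are ground states, and every ground state lies between them. We also use the following observation.

$(*)$ If $S\subset S'$ and $C$ is a finite component of $S'\setminus S$, then adding $C$ to $S$ and removing $C$ from $S'$ have opposite costs.

### A.2 Degeneracy is local

**Lemma A.1.** *Let the $b_i$, $i\in\mathbb Z^2$, be independent Poisson variables of mean $\mu>0$.*

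*i) Almost surely, for every $i$, the numbers $\eta_i^+(B)$ and $\eta_i^-(B)$ have the same sign in $\{-1,0,1\}$ for all sufficiently large $B$.*

*ii) If $\lambda\notin\mathcal R_1$ and $s$ lies outside a countable set depending only on $\lambda$, then $G^+=G^-$ almost surely.*

*Proof.* In Steps 1 and 2, $B$ is a square of side $N$. Step 1 adapts [1, 2] to Poisson variables.

1\. *Almost surely, $\eta_i^+\le0$ implies $\eta_i^-\le0$.* Let $F$ be the minimum of $E_B$ for the condition $-$ minus its minimum for the condition $+$. Then $|F|\le4N$. With $\psi(y):=\min\{\max\{y,0\},\alpha\}$, raising $b_i$ by one changes the minimum for the condition $X$ by $\psi(\eta_i^X(B))-\alpha$. Hence
$$F(b+\delta_i)-F(b)=\psi(\eta_i^-(B))-\psi(\eta_i^+(B))\ge\zeta_i:=\psi(\eta_i^-)-\psi(\eta_i^+)\ge0 .$$
By the mean ergodic theorem, $N^{-2}\sum_B\zeta_i\to\mathbb E\zeta_0$ in $L^2$.

Fix $a>0$, and change the mean inside $B$ to $\mu'\in[\mu,\mu+a/N]$. Denote the new expectation by $\mathbb E'$. The likelihood ratio has second moment $\exp(N^2(\mu'-\mu)^2/\mu)\le e^{a^2/\mu}$. By the Cauchy–Schwarz inequality, uniformly in $\mu'$,
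$$\frac d{d\mu'}\mathbb E'F=\sum_{i\in B}\mathbb E'\big(F(b+\delta_i)-F(b)\big)\ge N^2\big(\mathbb E\zeta_0-o(1)\big).$$
Integration over $\mu'$ gives $8\ge a\,\mathbb E\zeta_0$. Since $a$ is arbitrary, $\zeta_i=0$ almost surely, which proves the claim.

2\. *The effect of one photon.* Write $j\to i$ if $i\in G^-(b+\delta_j)\setminus G^-(b)$, and let $M:=|G^-\cap B|$. The mean ergodic theorem gives $\operatorname{Var}M=o(N^4)$. The Poisson identity $\mathbb E[(b_j-\mu)M]=\mu\,\mathbb E[M(b+\delta_j)-M(b)]$ yields
$$\sum_{i,j\in B}\mathbb P(j\to i)=\mu^{-1}\operatorname{Cov}\Big(M,\sum_{j\in B}b_j\Big)=o(N^3).$$
Each difference $k=i-j$ with $|k|_\infty\le N/2$ occurs at least $N^2/4$ times. By stationarity,
$$\sum_{|k|_\infty\le r}\mathbb P(0\to k)=\sum_{|k|_\infty\le r}\mathbb P(k\to0)=o(r).$$
An infinite connected set containing the origin has at least $r$ points with $|k|_\infty\le r$. So almost surely, for every $j$, neither $\{i:j\to i\}$ nor $\{i:i\to j\}$ has an infinite component containing $j$.

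3\. *The condition $-$.* Put $U:=G^+\setminus G^-$. For $j\notin U$ we have $\eta_j^-<0$ or $\eta_j^+>0$, and i) follows from (16). Let $j\in U$. By Step 1, $\eta_j^-=0$. Hence, for $0<\theta\le1$, the set
$$A_\theta:=G^-(b+\theta\delta_j)\setminus G^-(b)\subset\{i:j\to i\}$$
contains $j$. By Step 2 its component containing $j$ is finite.

Every component of $G_B^-(b+\theta\delta_j)\setminus G_B^-(b)$ contains $j$. Otherwise, by $(*)$, it could be removed from the smallest minimizer $G_B^-(b+\theta\delta_j)$ at nonpositive cost. These connected sets converge pointwise to $A_\theta$, so they eventually equal its finite component containing $j$. Thus $A_\theta$ is finite and connected.

The sets $A_\theta$ decrease as $\theta\downarrow0$, so they equal a fixed set $A(j)\ni j$ for all small $\theta$. Letting $\theta\to0$ shows that $G^-\cup A(j)$ is a ground state for $b$. Therefore adding $A(j)$ to $G^-$ costs zero. For large $B$, the set $G_B^-$ agrees with $G^-$ on $A(j)$ and its neighbors. Then $G_B^-\not\ni j$ and $G_B^-\cup A(j)$ are both minimizers, so $\eta_j^-(B)=0$.

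4\. *The condition $+$.* Let $i\in U$. By submodularity, adding any finite union of sets $A(j)$ to $G^-$ costs zero and thus produces a ground state. By passage to the limit,
$$S:=G^-\cup\bigcup\{A(j):\ j\in U,\ i\notin A(j)\}$$
is a ground state. It does not contain $i$. If $j\in G^+\setminus S$, then $i\in A(j)$ and hence $j\to i$. By Step 2, the component $C$ of $G^+\setminus S$ containing $i$ is finite. Both $S$ and $G^+$ are ground states, so by $(*)$ removing $C$ from $G^+$ costs zero. For large $B$ the same holds for $G_B^+$, which gives $\eta_i^+(B)=0$. This completes the proof of i).

5\. *The possible values of $\lambda$.* Let $j\in U$ and $A:=A(j)$. Since $A$ can be added to $G^-$ at zero cost,
$$\lambda|A|-\frac\lambda s\sum_{i\in A}b_i=k,\qquad k:=\operatorname{Per}(A)-2\,\#\{\text{edges from }A\text{ to }\mathbb Z^2\setminus(A\cup G^-)\}.$$
For fixed $\lambda$, only countably many $s$ satisfy such an equation with integers $|A|$, $k$ and $\sum_Ab_i>0$. For all other $s$ we obtain $\lambda=k/|A|$.

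If $e(A)$ is the number of edges inside $A$, then $\operatorname{Per}(A)=4|A|-2e(A)$, and $e(A)\ge|A|-1$ by connectedness. So $k$ is even and $k\le2|A|+2$. Either $\lambda$ is a rational number at most two, or $\lambda=2+2/|A|$. In both cases $\lambda\in\mathcal R_1$, which proves ii). $\square$

## References

[1] M. Aizenman and R. Peled. A power-law upper bound on the correlations in the 2D random field Ising model. *Communications in Mathematical Physics*, 372:865–892, 2019.

[2] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

[3] S. Bastea and P. M. Duxbury. Ground state structure of random magnets. *Physical Review E*, 58:4261, 1998.

[4] M. Bertero, P. Boccacci, G. Talenti, R. Zanella, and L. Zanni. A discrepancy principle for Poisson data. *Inverse Problems*, 26:105004, 2010.

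[5] F. Bevilacqua, A. Lanza, M. Pragliola, and F. Sgallari. Nearly exact discrepancy principle for low-count Poisson image restoration. *Journal of Imaging*, 8(1):1, 2022.

[6] R. Bruinsma and G. Aeppli. One-dimensional Ising model in a random field. *Physical Review Letters*, 50:1494, 1983.

[7] M. Carlavan and L. Blanc-Féraud. Sparse Poisson noisy image deblurring. *IEEE Transactions on Image Processing*, 21(4):1834–1846, 2012.

[8] A. Chambolle. Total variation minimization and a class of binary MRF models. In *EMMCVPR 2005*, volume 3757 of *Lecture Notes in Computer Science*, pages 136–152. Springer, 2005.

[9] T. F. Chan and S. Esedoḡlu. Aspects of total variation regularized $L^1$ function approximation. *SIAM Journal on Applied Mathematics*, 65(5):1817–1837, 2005.

[10] J. Darbon and M. Sigelle. Image restoration with discrete constrained total variation. Part I: Fast and exact optimization. *Journal of Mathematical Imaging and Vision*, 26:261–276, 2006.

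[11] V. Duval, J.-F. Aujol, and Y. Gousseau. The TVL1 model: A geometric point of view. *Multiscale Modeling & Simulation*, 8(1):154–189, 2009.

[12] F. Harary and H. Harborth. Extremal animals. *Journal of Combinatorics, Information and System Sciences*, 1:1–8, 1976.

[13] I. Morgenstern, K. Binder, and R. M. Hornreich. Two-dimensional Ising model in random magnetic fields. *Physical Review B*, 23:287, 1981.

[14] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[15] T. Teuber, G. Steidl, and R. H. Chan. Minimization and parameter estimation for seminorm regularization models with I-divergence constraints. *Inverse Problems*, 29:035007, 2013. Statement numbers refer to the preprint of November 26, 2012.

[16] R. Zanella, P. Boccacci, L. Zanni, and M. Bertero. Efficient gradient projection methods for edge-preserving removal of Poisson noise. *Inverse Problems*, 25(4):045010, 2009.

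[17] L. Zanni, A. Benfenati, M. Bertero, and V. Ruggiero. Numerical methods for parameter estimation in Poisson data inversion. *Journal of Mathematical Imaging and Vision*, 52:397–413, 2015.
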